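# SYMMETRIC ERROR ESTIMATES ON GRADED MESHES FOR EVOLUTIONARY STOKES CONTROL PROBLEMS: CRITICAL GRADING EXPONENTS FOR THE DISCRETE LERAY PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Stokes velocity tracking problem on Lipschitz polygons and polyhedra. It is discretized by discontinuous Galerkin time-stepping and a class of conforming mixed elements, including the Taylor-Hood and MINI elements, on shape regular meshes. If the mesh size grows with distance at most like a power $\theta<2/3$, we prove that the discrete Leray projection is $\mathbf H^1$ stable. A symmetric (Céa type) error estimate then holds for every time partition, in the energy norm augmented by nodal values. The exponent $2/3$ cannot be increased: for each $\theta\in(2/3,1)$, both statements fail on bisection meshes of every such domain. For meshes graded towards the vertices of a polygon with largest angle $\omega>\pi$, the critical exponent is $\frac13+\frac{2\pi}{3\omega}$. On algebraically graded meshes, time steps $\tau\ge h^s$ with $s<6$ restore the estimate, and $6$ cannot be increased. The critical values themselves are not treated.

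**Keywords:** Discrete Leray Projection, Graded Meshes, Discontinuous Time-Stepping Schemes, Stokes Equations, Velocity Tracking Problem, Quasi-Optimality.

**Mathematics Subject Classification:** 65M60, 65M15, 65N30, 49M25.

## 1. Introduction.

The subject of this paper is the velocity tracking problem. The functional

$$J(y,g)=\frac12\int_0^T\|y-y_d\|_{\mathbf L^2(\Omega)}^2\,dt+\frac\alpha2\int_0^T\|g\|_{\mathbf L^2(\Omega)}^2\,dt\tag{1.1}$$

is minimized over controls $g_a\le g\le g_b$, where

$$\begin{cases}y_t-\nu\Delta y+\nabla p=f+g,\quad \operatorname{div}y=0&\text{in }(0,T)\times\Omega,\\ y=0&\text{on }(0,T)\times\Gamma,\\ y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.2}$$

The domain $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz polygon or polyhedron with boundary $\Gamma$. The numbers $\alpha,\nu>0$ are fixed, and the constant bounds $g_a<g_b$ may be infinite. We use discontinuous Galerkin (dG) time-stepping of any fixed degree, with smallest step $\tau$, and a conforming mixed element on a shape regular mesh. The main requirements on the element are a local Fortin operator and a pressure space that contains the continuous piecewise linears (Section 3.1).

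Chrysafinos and Karatzas [6] proposed to analyze such schemes through symmetric estimates in the energy norm,

$$\|\text{error}\|\le\mathcal C\,\|\text{best approximation error of velocities and pressures}\|.\tag{1.3}$$

They work with quasi-uniform meshes of convex domains. An estimate like (1.3) is most valuable, however, when the mesh is adapted to the solution. For the heat equation, local refinement by bisection does not destroy the quasi-optimality of the spatial discretization [10, 25]. We show that the Stokes equations behave differently, and we locate the transition.

Call a family of meshes *$\theta$-graded towards a closed set* $\Sigma\subset\bar\Omega$, where $0<\theta<1$, if the element diameters satisfy

$$h_K\approx h\,\big(h_*+\operatorname{dist}(x,\Sigma)\big)^\theta\quad\text{for }x\in K,\qquad h_*=h^{1/(1-\theta)},\quad 0<h<1.\tag{1.4}$$

Let $\mathcal C$ be the best constant in (1.3), with the norms of Section 3.3. Our main result, Theorem 6.3, has four parts.

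1. If $h_{K'}\le Ch_K(1+\operatorname{dist}(K,K')/h_K)^\theta$ for all elements $K,K'$ and some $\theta<2/3$, then $\mathcal C$ is bounded. The time partition is arbitrary, and $\Omega$ need not be convex.

2. On all meshes of the form (1.4), $\mathcal C$ is bounded if $\tau\ge h^s$ for some $s<6$.

3. Let $\Sigma$ contain an open piece of $\Gamma$, but not all of $\Gamma$. For quasi-uniform time partitions, small $h$ and every $\varepsilon>0$,
$$c\,\frac{h^{3/2}}{(h_*+\sqrt\tau)^{1/2}}\le\mathcal C\le C_\varepsilon\Big(1+\frac{h^{3/2-\varepsilon}}{(h_*+\sqrt\tau)^{1/2}}\Big).\tag{1.5}$$
Thus (1.3) fails if $\theta>2/3$ and $\tau=o(h^6)$, even on a square or a cube.

4. If $\Sigma$ is the vertex set of a polygon with largest angle $\omega>\pi$, then $\mathcal C$ is bounded uniformly over all time partitions for $\theta<\frac13+\frac{2\pi}{3\omega}$, and is not for $\theta>\frac13+\frac{2\pi}{3\omega}$.

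These exponents do not depend on the element or on the polynomial degrees. The same grading thresholds decide the $\mathbf H^1$ stability of the discrete Leray projection, that is, the $\mathbf L^2$ projection onto the discretely divergence free velocities (Theorems 4.7, 5.2 and 5.3).

The reason for (1.5) is the nonlocal character of incompressibility. A perturbation of unit $\mathbf H^1$ norm in the coarse elements along the wall can produce a potential flow of size $h^{3/2}$ throughout $\Omega$. This flow slips along $\Gamma$. In the refined region it is brought to rest across a layer of width $h_*+\sqrt\tau$, which costs a factor $(h_*+\sqrt\tau)^{-1/2}$ in $\mathbf H^1$. To show that nothing worse happens, we prove a regularity estimate for discrete potential flows, up to the boundary and on all scales above the local mesh size.

The upper bounds allow initial velocities in $\mathbf L^2$, and do not assume a square integrable pressure. Their constants may depend on $\alpha$ and $\nu$. The lower bounds use smooth data that depend on the discretization and oscillate in time. They disprove (1.3), but do not assert a loss of convergence order for a fixed smooth solution.

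### 1.1. Related results.

Symmetric estimates for parabolic problems with modified meshes were developed by Dupont [11]. For spatial Galerkin discretizations, $H^1$ stability of the $L^2$ projection is sufficient for quasi-optimality [5] and also necessary [25]. For Lagrange spaces, this stability holds on bisection meshes in two and three dimensions [8, 10].

For the Stokes equations, dG schemes were analyzed in [7], and the control problem in [6]. The estimates of [6] are stated in terms of projection errors and are not contradicted by our examples. Best approximation type bounds in $L^\infty[0,T;\mathbf L^2]$ and $L^2[0,T;\mathbf L^2]$, which involve the stationary Stokes projection, hold on general meshes [4, 19].

The closest work is the $L^2[0,T;\mathbf H^1]$ estimate of Leykekhman and Vexler [19]. It requires $\mathbf H^1$ stability of the discrete Leray projection, which they report to be established for quasi-uniform meshes of convex domains. A local Fortin operator [9, 15] removes convexity from that argument, but not quasi-uniformity. The study of this projection under slip conditions in [18] also uses quasi-uniform meshes. We know of no earlier stability theorem for algebraically graded meshes, and of no counterexample on bisection meshes. For the dependence of quasi-optimality constants on $\alpha$, see [13].

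Several of our tools are borrowed. Superapproximation comes from [22], and the iteration over scales is a Campanato argument of the kind used in homogenization [3]. Bogovskii and Fortin operators were combined in [20]. An energy norm with nodal values appears in [23]. The treatment of control constraints follows [17].

## 2. Background.

### 2.1. Notation.

We write $\|\cdot\|_E$ for the $L^2(E)$ norm, $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\Omega_T=(0,T)\times\Omega$. Functions on $\Omega$ are extended by zero. The open $r$-neighborhood of a set $E$ in $\mathbb R^d$ is $E^r$. A set is *$r$-separated* if its points have mutual distances at least $r$. We put

$$\mathbf V=\{v\in\mathbf H_0^1(\Omega):\operatorname{div}v=0\},\qquad\mathbf W=\{v\in\mathbf L^2(\Omega):\operatorname{div}v=0,\ v\cdot\mathbf n=0\}.$$

The constants hidden in $\lesssim$ and $\approx$ may depend on $\Omega,T,\nu,\alpha,\Sigma$, on the polynomial degrees, and on the constants and exponents in the stated hypotheses. They are otherwise independent of the discretization and of the data.

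### 2.2. The continuous control problem.

Let $f\in L^2[0,T;\mathbf H^{-1}(\Omega)]$, $y_0\in\mathbf W$ and $y_d\in\mathbf L^2(\Omega_T)$. Each $g\in\mathbf L^2(\Omega_T)$ determines a weak solution $y(g)\in L^2[0,T;\mathbf V]\cap H^1[0,T;\mathbf V^*]\subset C[0,T;\mathbf W]$ of (1.2). The unique optimal control is characterized by

$$\bar y=y(\bar g),\qquad\bar g=\operatorname{Proj}_{[g_a,g_b]}(-\bar\mu/\alpha),\tag{2.1}$$

where $\bar\mu$ solves the backward Stokes problem with force $\bar y-y_d$ and $\bar\mu(T)=0$; see [6, 27].

### 2.3. The Leray projection.

Let $\mathbb P$ be the orthogonal projection of $\mathbf L^2(\Omega)$ onto $\mathbf W$, and let $\mathcal N=\mathrm{Id}-\mathbb P$, so that $\mathcal NZ$ is a gradient. We use four known facts.

**(F1)** There is $M\ge1$ such that, for $x\in\bar\Omega$ and $r>0$, some domain $D=D(x,r)$ with $B(x,r)\cap\Omega\subset D\subset B(x,Mr)\cap\Omega$ has the following properties. Poincaré's inequality holds on $D$ with constant $Cr$. Every $q\in L^2(D)$ of mean zero equals $\operatorname{div}w$ for some $w\in\mathbf H^1_0(D)$ with $r^{-1}\|w\|+\|\nabla w\|\lesssim\|q\|$. One takes for $D$ a ball, the intersection of $\Omega$ with a boundary cylinder, or $\Omega$ itself.

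**(F2)** For $0<s<1/2$, $\mathbb P$ is bounded on $\mathbf H^s(\Omega)$ [12, 21]. Moreover, extension by zero is bounded on $H^s(\Omega)$, and $H^s(\Omega)=[L^2(\Omega),H^1_0(\Omega)]_s$.

**(F3)** The space of $\mathbf L^2$ fields with divergence and curl in $L^2$ and with zero normal trace embeds in $\mathbf H^s(\Omega)$ for some $s\in(1/2,1]$. One may take $s=1$ if $\Omega$ is convex, and any $s<\pi/\omega$ if $\Omega$ is a polygon with largest angle $\omega>\pi$ [1, 16]. In particular, $\mathbb P$ and $\mathcal N$ are bounded from $\mathbf H^1(\Omega)$ to $\mathbf H^s(\Omega)$.

**(F4)** The divergence has a bounded right inverse $\mathfrak B:L^2_0(\Omega)\to\mathbf H^1_0(\Omega)$ with $\|\mathfrak Bq\|\lesssim\|q\|_{H^1(\Omega)^*}$ [14].

**Definition 2.1.** A number $t\in(0,1)$ is *admissible* for $E\subset\bar\Omega$ if

$$\sum_{x\in X}\inf_{c\in\mathbb R^d}\|\mathcal NZ-c\|^2_{B(x,\varrho)}\le C(\varrho/r)^{2t}\big(\|Z\|+r\|\nabla Z\|\big)^2\tag{2.2}$$

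for all $Z\in\mathbf H^1(\Omega)$, all $0<\varrho\le r\le1$ and all $\varrho$-separated sets $X\subset E$. The supremum of the admissible numbers is $\lambda(E)$.

The balls in (2.2) are not intersected with $\Omega$. The left hand side therefore sees the jump of $\mathcal NZ$ across $\Gamma$.

**Lemma 2.2.** *(a) Every $t<1/2$ is admissible for every $E$, with a constant independent of $E$.*

*(b) $\lambda(E)=1$ if $E$ is a compact subset of $\Omega$. The same holds if $\Omega$ is convex and $E$ is its vertex set ($d=2$) or the union of its edges ($d=3$).*

*(c) $\lambda(E)\ge\pi/\omega$ if $E$ is the vertex set of a polygon with largest angle $\omega>\pi$.*

*Proof.* Let $\|Z\|+r\|\nabla Z\|=1$, so that $\|Z\|_{\mathbf H^t(\Omega)}\lesssim r^{-t}$.

(a) By the fractional Poincaré inequality, the left hand side of (2.2) is at most $C\varrho^{2t}|\mathcal NZ|^2_{\mathbf H^t(\mathbb R^d)}$. Now apply (F2).

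(b) If $E\subset\Omega$ is compact, interior regularity bounds $\nabla\mathcal NZ$ by $C/r$ in $L^2$ of a fixed neighborhood of $E$. Poincaré's inequality gives (2.2) for small $\varrho$, and the estimate is trivial for the remaining $\varrho$. If $E$ consists of vertices or edges, then

$$\|w\|_{\Omega\cap E^\varrho}\lesssim\varrho^t\|w\|_{H^t(\Omega)},\qquad0<t<1.\tag{2.3}$$

This follows from a Sobolev extension, Hölder's inequality and the embedding $H^t(\mathbb R^2)\subset L^{2/(1-t)}(\mathbb R^2)$, applied in the planes orthogonal to an edge if $d=3$. On a convex domain, (F3) and interpolation give $\|\mathcal NZ\|_{\mathbf H^t(\Omega)}\lesssim r^{-t}$, and (2.2) follows.

(c) Multiply $\mathbb PZ$ by a cutoff of radius $cr$ around a vertex. The product $w$ has zero normal trace and satisfies $\|w\|+r\|\operatorname{div}w\|+r\|\operatorname{curl}w\|\lesssim1$. For small $c$, its dilation by $1/r$ is still supported where $\Omega$ is a sector. Applying (F3) and (2.3) to the dilated field gives $\|\mathbb PZ\|_{E^\varrho}\lesssim(\varrho/r)^t$ for $t<\pi/\omega$. By (2.3), $Z$ obeys the same bound. ∎

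## 3. The discrete optimal control problem.

### 3.1. Preliminaries.

All meshes are conforming, simplicial and shape regular. In particular,

$$h_K\lesssim h_{K'}+\operatorname{dist}(K,K')\tag{3.1}$$

for any two elements. Let $\omega_K$ consist of $K$ and a fixed number of layers of its neighbors. Throughout the paper, the spaces $\mathbf Y_h\subset\mathbf H_0^1(\Omega)$ and $Q_h\subset L^2(\Omega)$ satisfy the following assumptions.

**(A1)** They consist of piecewise polynomials of bounded degree. They contain all continuous piecewise linear functions in $\mathbf H^1_0(\Omega)$ and $L^2(\Omega)$ respectively.

**(A2)** There is a linear map $\Pi:\mathbf H_0^1(\Omega)\to\mathbf Y_h$ such that $\operatorname{div}(v-\Pi v)\perp Q_h$ and

$$\|v-\Pi v\|_K+h_K\|\nabla\Pi v\|_K\lesssim h_K\|\nabla v\|_{\omega_K}.$$

**(A3)** If $\chi$ is Lipschitz and $w_h$ belongs to $\mathbf Y_h$ or $Q_h$, there is $w_h'$ in the same space such that

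$$\|\chi w_h-w_h'\|_K+h_K\|\nabla(\chi w_h-w_h')\|_K\lesssim h_K\|\nabla\chi\|_{L^\infty}\|w_h\|_K,$$

and $w_h'=0$ on $K$ whenever $\chi=0$ on $\omega_K$.

For a nodal basis, (A3) is obtained by multiplying each coefficient by the value of $\chi$ at its node. Assumption (A2) holds for the MINI element [2], and for the lowest order Taylor-Hood element if every simplex has an interior vertex [9]. See [15] for higher orders. We set

$$\mathbf U_h=\{v_h\in\mathbf Y_h:\operatorname{div}v_h\perp Q_h\}.$$

For $0\le\ell\le\sqrt T$ define

$$H(x)=H_\ell(x)=\ell+\max\{h_K:x\in K\}.$$

Thus $H_0$ is the local mesh size. Let $I$ and $\mathcal J$ be the nodal and the Scott-Zhang interpolants into continuous piecewise linears. Since $\mathcal J$ reproduces affine functions, Poincaré's inequality on patches gives

$$\|H_0^{-1}(q-\mathcal Jq)\|\lesssim\|\nabla q-w\|+\|H_0\nabla w\|\qquad\forall\,q\in H^1(\Omega),\ w\in\mathbf H^1(\Omega).\tag{3.2}$$

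**Definition 3.1.** Let $0<\theta<1$. The function $H$ has *growth exponent* $\theta$ if, for a fixed $\Lambda$,

$$H(x')\le\Lambda H(x)\Big(1+\frac{|x-x'|}{H(x)}\Big)^\theta\qquad\forall\,x,x'\in\bar\Omega.\tag{3.3}$$

If $H_0$ has growth exponent $\theta$, so does every $H_\ell$, with constant $\Lambda+1$. Meshes of the form (1.4) have growth exponent $\theta$, because $h_K\lesssim h_*+\operatorname{dist}(x,\Sigma)$ for $x\in K$. Since $\theta<1$, condition (3.3) has two consequences.

**(G1)** For each fixed $A$, $H\approx H(x)$ on $B(x,AH(x))\cap\bar\Omega$.

**(G2)** For each $\delta>0$ there is $L$ such that $H\le\delta r$ on $B(x,r)\cap\bar\Omega$ whenever $r\ge LH(x)$.

**Remark 3.2.** Bisection produces meshes of the form (1.4) for every nonempty closed $\Sigma$. Start from the barycentric subdivision of any triangulation, with vertices ordered by the dimension of the face from which they arise. Bisect, with conforming closure, as long as some $h_K$ exceeds the minimum over $K$ of the right hand side of (1.4). That function is 1-Lipschitz. Every element $K'$ created by refining a marked element $K$ satisfies $h_K+\operatorname{dist}(K,K')\lesssim h_{K'}$ [24]. This gives the lower bound in (1.4). Each initial simplex has an interior vertex, and bisection preserves this property.

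### 3.2. The fully-discrete optimal control problem.

Let $0=t^0<\dots<t^N=T$, $\tau_n=t^n-t^{n-1}$ and $\tau=\min_n\tau_n$. The partition is *quasi-uniform* if $\tau_n\lesssim\tau$ for all $n$. The spaces $\mathcal Y_h,\mathcal U_h,\mathcal Q_h$ consist of the functions that are polynomials of degree at most $k$ on each $(t^{n-1},t^n]$, with values in $\mathbf Y_h,\mathbf U_h,Q_h$. Left and right limits at $t^n$ are written $w^n$ and $w^n_+$, with the convention $w^0=0$. Put

$$\mathcal D(w,v)=\sum_{n=1}^N\Big((w^n,v^n)-(w^{n-1},v_+^{n-1})-\int_{t^{n-1}}^{t^n}(w,v_t)\,dt\Big),$$

$$\mathcal B(w,v)=\mathcal D(w,v)+\nu\int_0^T(\nabla w,\nabla v)\,dt.$$

The discrete state $y_h(g)\in\mathcal U_h$ solves

$$\mathcal B(y_h(g),v)=(y_0,v_+^0)+\int_0^T\langle f+g,v\rangle\,dt\qquad\forall\,v\in\mathcal U_h.\tag{3.4}$$

Following [17], we minimize $J(y_h(g),g)$ over all admissible controls. Without control constraints the minimizer belongs to $\mathcal U_h$, so this includes both schemes of [6].

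The exact state satisfies (3.4) for all piecewise polynomials $v$ with values in $\mathbf V$. By de Rham's theorem, applied to each coefficient in time, there is a unique piecewise polynomial $p_\tau$ of degree $k$ with values in $L^2_0(\Omega)$ such that

$$\mathcal B(y(g),v)-\int_0^T(p_\tau,\operatorname{div}v)\,dt=(y_0,v_+^0)+\int_0^T\langle f+g,v\rangle\,dt\tag{3.5}$$

for all piecewise polynomials $v$ of degree $k$ with values in $\mathbf H_0^1(\Omega)$. If $p\in L^2[0,T;L^2_0(\Omega)]$, then $p_\tau$ is its $L^2$ projection in time, and is at least as close to $\mathcal Q_h$ as $p$ is. But $p_\tau$ exists without this assumption.

### 3.3. The discrete optimality system.

The discrete optimum is characterized by $\bar y_h=y_h(\bar g_h)$, $\bar\mu_h\in\mathcal U_h$ and

$$\mathcal B(v,\bar\mu_h)=\int_0^T(\bar y_h-y_d,v)\,dt\quad\forall\,v\in\mathcal U_h,\qquad\bar g_h=\operatorname{Proj}_{[g_a,g_b]}(-\bar\mu_h/\alpha).\tag{3.6}$$

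The adjoint equation is the dG scheme with time reversed. We denote by $\bar p_\tau$ and $\bar\phi_\tau$ the pressures (3.5) associated with $\bar y$ and $\bar\mu$. Errors are measured in the norm

$$|||w|||^2=\|w\|^2_{L^\infty[0,T;\mathbf L^2(\Omega)]}+\|\nabla w\|_{\Omega_T}^2+\sum_{n=1}^N\tau_n\|\nabla w^n\|^2,$$

which is taken to be infinite unless all $w^n\in\mathbf H^1_0(\Omega)$. In the adjoint norm $|||\cdot|||_*$, the value $w_+^{n-1}$ replaces $w^n$. On $\mathcal Y_h$ both are equivalent to the energy norm of [6]. By parabolic regularity, $|||\bar\mu|||_*$ is always finite, and $|||\bar y|||$ is finite for every $y_0\in\mathbf W$ if $f\in\mathbf L^2(\Omega_T)$.

**Definition 3.3.** Let

$$\mathcal E=\inf_{v_h\in\mathcal Y_h}|||\bar y-v_h|||+\inf_{v_h\in\mathcal Y_h}|||\bar\mu-v_h|||_*+\inf_{q_h\in\mathcal Q_h}\|\bar p_\tau-q_h\|_{\Omega_T}+\inf_{q_h\in\mathcal Q_h}\|\bar\phi_\tau-q_h\|_{\Omega_T}.$$

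The number $\mathcal C$ is the smallest constant such that, for all data with $\mathcal E<\infty$,

$$|||\bar y-\bar y_h|||+|||\bar\mu-\bar\mu_h|||_*+\|\bar g-\bar g_h\|_{\Omega_T}\le\mathcal C\,\mathcal E.\tag{3.7}$$

## 4. Stability of the discrete projection.

### 4.1. A family of projections.

Let $(u,v)_\ell=(u,v)+\ell^2(\nabla u,\nabla v)$, with norm $\|\cdot\|_\ell$. Let $P=P_\ell$ be the orthogonal projection onto $\mathbf U_h$ for this product. Then $P_0$ is the discrete Leray projection, while $\ell=\sqrt\tau$ will govern the dG scheme. Define

$$\kappa(\ell)=1+\sup_{v\in\mathbf V+\mathbf U_h}\frac{\|\nabla P_\ell v\|}{\|\nabla v\|},\qquad\kappa_{\mathbf V}(\ell)=1+\sup_{v\in\mathbf V}\frac{\|\nabla P_\ell v\|}{\|\nabla v\|}\le\kappa(\ell).$$

We bound $\kappa$ from above and $\kappa_{\mathbf V}$ from below. The difference $e=P_\ell v-P_0v$ satisfies

$$\|e\|_\ell^2=\ell^2(\nabla(v-P_0v),\nabla e),\qquad\|e\|^2=\ell^2(\nabla(v-P_\ell v),\nabla e).$$

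These identities, the second combined with an inverse estimate, give

$$\kappa(\ell)\lesssim\kappa(0)\ \text{ for all }\ell,\qquad\kappa_{\mathbf V}(0)\lesssim\kappa_{\mathbf V}(\ell)\ \text{ if }\ell\lesssim\min_Kh_K.\tag{4.1}$$

A *source* is a pair $G=(G_0,G_1)$ of a vector field and a matrix field in $L^2(\Omega)$. It acts by $\langle G,v\rangle=(G_0,v)+(G_1,H\nabla v)$. Define $u=SG\in\mathbf U_h$, together with a multiplier $p\in Q_h$, by

$$(u,v_h)_\ell+(p,\operatorname{div}v_h)=\langle G,v_h\rangle\qquad\forall\,v_h\in\mathbf Y_h.\tag{4.2}$$

In this section $p$ always denotes this multiplier. Local inverse estimates and symmetry give

$$\|SG\|+\|H\nabla SG\|\lesssim\|G\|,\qquad\langle G,SG'\rangle=\langle G',SG\rangle.\tag{4.3}$$

For the rest of Section 4, $H$ has some growth exponent $\theta<1$. We first show that $u$ is locally close to a gradient.

**Lemma 4.1.** *Let $(u,p)$ solve (4.2). There is a continuous piecewise linear function $\tilde p$ such that, for $j=0,1$ and every measurable $E\subset\Omega$,*

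$$\|H^j(u-\nabla\tilde p)\|_E+\|H^{j-1}(p-\tilde p)\|_E\lesssim\|H^{j+1}\nabla u\|_{E^*}+\|H^jG\|_{E^*}.$$

*Here $E^*=\Omega\cap\bigcup_{x\in E}B(x,CH(x))$, with a fixed constant $C$.*

*Proof.* By Vitali's lemma, cover $\bar\Omega$ by balls $B_i=B(x_i,r_i)$, where $r_i=H(x_i)$, such that the balls $\frac15B_i$ are disjoint. By (G1), any fixed dilates of these balls have bounded overlap, and dilates that intersect have comparable radii.

Let $D_i=D(x_i,Ar_i)$, where $A$ is a large constant. Choose $A'$ so that $D_i'=D(x_i,A'r_i)$ contains $D_i$ and the interior of every $K$ for which $\omega_K$ meets $D_i$. Put $\eta_i=\|H\nabla u\|_{D_i'}+\|G\|_{D_i'}$. If $c_i$ is the mean of $u$ on $D_i'$, then $\|u-c_i\|_{D_i'}\lesssim\eta_i$.

Let $l_i$ be the affine function with gradient $c_i$ that has the same mean as $p$ on $D_i$. By (F1), take $w\in\mathbf H^1_0(D_i)$ with $\operatorname{div}w=p-l_i$ on $D_i$. Since $p-l_i\in Q_h$,

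$$\|p-l_i\|^2_{D_i}=(p-l_i,\operatorname{div}\Pi w)=\langle G,\Pi w\rangle-(u-c_i,\Pi w)-\ell^2(\nabla u,\nabla\Pi w)\lesssim r_i\eta_i\|\nabla w\|.$$

Hence $\|p-l_i\|_{D_i}\lesssim r_i\eta_i$.

Let $\{\varphi_i\}$ be a partition of unity on $\bar\Omega$, subordinate to $\{2B_i\}$, with $|\nabla\varphi_i|\lesssim1/r_i$. Set $\tilde p=\sum_iI(\varphi_il_i)$. On the elements that meet a ball $B_m$,

$$\tilde p-l_m=\sum_iI\big(\varphi_i(l_i-l_m)\big),$$

with boundedly many nonzero terms. For these indices $B_m\cap\Omega\subset D_i\cap D_m$, provided $A$ is large. The set $B_m\cap\Omega$ contains a ball of radius comparable to $r_m$. Equivalence of norms for affine functions therefore gives, on those elements,

$$|l_i-l_m|+r_m|c_i-c_m|\lesssim r_m^{1-d/2}(\eta_i+\eta_m).$$

It follows that $\|u-\nabla\tilde p\|_{B_m\cap\Omega}+r_m^{-1}\|p-\tilde p\|_{B_m\cap\Omega}\lesssim\eta_m+\sum_i\eta_i$, with the sum over the same indices. Multiply by $r_m^j$, square, and sum over the balls that meet $E$. ∎

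**Lemma 4.2.** *(a) For $v\in\mathbf V$ and $v_h\in\mathbf Y_h$,*

$$\|v-Pv\|_\ell\lesssim\|v-v_h\|_\ell,\qquad\|\nabla(v-Pv)\|\lesssim\kappa(\ell)\|\nabla(v-v_h)\|.$$

*(b) If $\|H^2\nabla SG\|\le m\|HG\|$ for all sources of the form $G=(0,G_1)$, then $\kappa(\ell)\lesssim1+m$.*

*Proof.* (a) The second estimate follows because $P$ reproduces $v_h+\Pi(v-v_h)\in\mathbf U_h$. For the first, let $e=v_h-Pv_h$ and $G=(e,\ell^2H^{-1}\nabla e)$. Then $SG=0$ and $\|G\|\le\|e\|_\ell$. By (4.2) and Lemma 4.1,

$$\|e\|_\ell^2=(p,\operatorname{div}v_h)=(p-\tilde p,\operatorname{div}v_h)-(\nabla\tilde p,v_h-v)\lesssim\|e\|_\ell\big(\|H\operatorname{div}v_h\|+\|v-v_h\|\big).$$

Testing $\operatorname{div}(v_h-v)$ with an element bubble times $\operatorname{div}v_h$ gives $h_K\|\operatorname{div}v_h\|_K\lesssim\|v-v_h\|_K$. Hence $\|H\operatorname{div}v_h\|\lesssim\|v-v_h\|_\ell$, and so $\|v-Pv\|_\ell\le\|v-Pv_h\|_\ell\lesssim\|v-v_h\|_\ell$.

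(b) Let $v\in\mathbf V+\mathbf U_h$ and $e=v-\Pi v$. Then $Pv=\Pi v+Pe$ and $\|H^{-1}e\|+\|\nabla e\|\lesssim\|\nabla v\|$. Take $G=(0,H^{-1}\nabla Pe)$ and $u=SG$. Since $(\nabla\tilde p,e)=0$, Lemma 4.1 with $j=1$ gives

$$\|\nabla Pe\|^2=(u,e)_\ell=(u-\nabla\tilde p,e)+\ell^2(\nabla u,\nabla e)\lesssim(1+m)\|\nabla Pe\|\,\|\nabla v\|.\qquad∎$$

### 4.2. Regularity of discrete potential flows.

For a ball $B\subset\mathbb R^d$, put

$$\operatorname{osc}(u;B)^2=\inf_{c\in\mathbb R^d}\|u-c\|_B^2+\ell^2\|\nabla u\|_B^2.$$

The next lemma is a quantitative discrete div-curl argument. It compares $SG$, away from the source, with a field that satisfies (2.2).

**Lemma 4.3.** *There are $M_1$ and $\delta_0>0$ with the following property. Let $x\in\bar\Omega$, $0<r\le1$ and $B^*=B(x,M_1r)$. Suppose that $G=0$ and $H\le\delta r$ on $B^*\cap\bar\Omega$, where $\delta\le\delta_0$. Then, for $u=SG$, there are $Z\in\mathbf H^1(\Omega)$ and $c\in\mathbb R^d$ such that*

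$$\|Z\|+r\|\nabla Z\|\lesssim\operatorname{osc}(u;B^*),$$

$$\|u-c-\mathcal NZ\|_{B(x,r)}+\ell\|\nabla u\|_{B(x,r)}\lesssim\delta^{1/8}\operatorname{osc}(u;B^*).$$

*Proof.* *Step 1: normalization.* Take $M_1=3M+2$ and $D=D(x,3r)$, and assume $\operatorname{osc}(u;B^*)=1$. If $B(x,3r)\subset\Omega$, let $c$ be the minimizing constant for $B^*$. Otherwise let $c=0$. In that case $u$ vanishes on a fixed fraction of $B^*$, so $\|u\|_{B^*}\lesssim1$.

Within $\Omega$, replace $u$ by $u-c$. Subtract from $p$ and $\tilde p$ the same affine function with gradient $c$, chosen so that $\tilde p$ has mean zero on $D$. This preserves (4.2) and the relation $\operatorname{div}u\perp Q_h$. For small $\delta$, Lemma 4.1, inverse estimates and (F1) give

$$\|u\|_D+\|H\nabla u\|_D+\|\nabla\tilde p\|_D+r^{-1}\|\tilde p\|_D+\|H^{-1}(p-\tilde p)\|_D\lesssim1.\tag{4.4}$$

Let $\chi\in C_c^\infty(B(x,2r))$ equal one on $B(x,r)$, with $|\nabla^j\chi|\lesssim r^{-j}$. In both cases $\chi u\in\mathbf H_0^1(\Omega)$, and $u$ agrees with an element of $\mathbf Y_h$ on the elements near $\operatorname{supp}\chi$. All discrete test functions below are supported in $B(x,3r)$, where $G=0$.

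Let $m$ be the mean of $u\cdot\nabla\chi$ on $D$. Since $(u,\nabla\chi)=-(\operatorname{div}u,\chi-I\chi)$, we have $\|m\|_D\lesssim\delta/r$. By (F1), choose $F\in\mathbf H^1_0(D)$ with $\operatorname{div}F=u\cdot\nabla\chi-m$ on $D$. Define

$$\xi=\chi(u-\nabla\tilde p),\qquad w_1=\nabla(\chi\tilde p)+\xi,\qquad w_2=\chi u-F,\qquad Z=w_1-w_2=\tilde p\nabla\chi+F.$$

By (4.4), both $Z$ and $F$ are bounded in the norm $\|\cdot\|+r\|\nabla\cdot\|$. Also $w_1=u$ on $B(x,r)\cap\Omega$, and $\operatorname{div}w_2=\chi\operatorname{div}u+m1_D$. Since $w_1-\mathcal NZ=w_2+\mathbb PZ$,

$$\|w_1-\mathcal NZ\|^2=(w_1,\mathbb PZ)-(w_2,\mathcal NZ)+(w_1,w_2).\tag{4.5}$$

*Step 2: the first two terms.* By (F2), $\mathbb PZ$ and $\mathcal NZ$ are bounded by $Cr^{-1/4}$ in $\mathbf H^{1/4}(\Omega)$. Hence there are $Z_1,Z_2\in\mathbf H_0^1(\Omega)$ with

$$\|\mathbb PZ-Z_1\|+\|\mathcal NZ-Z_2\|+\delta r\big(\|\nabla Z_1\|+\|\nabla Z_2\|\big)\lesssim\delta^{1/4}.$$

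For $w\in\mathbf H_0^1(\Omega)$, testing (4.2) with $\Pi(\chi w)$ gives

$$(\xi,w)=(u,\chi w-\Pi(\chi w))-\ell^2(\nabla u,\nabla\Pi(\chi w))+(\tilde p-p,\operatorname{div}(\chi w)).$$

Therefore

$$|(\xi,w)|\lesssim\delta\big(\|w\|+r\|\nabla w\|\big).\tag{4.6}$$

Taking $w=Z_1$ and using $\|\xi\|\lesssim1$, we find $|(w_1,\mathbb PZ)|=|(\xi,\mathbb PZ)|\lesssim\delta^{1/4}$.

Write $\mathcal NZ=\nabla q$, where $q$ has mean zero on $D$, so that $\|q\|_D\lesssim r$. Then

$$(w_2,\mathcal NZ)=-(\operatorname{div}u,\chi q-\mathcal J(\chi q)).$$

Apply (3.2) to $\chi q$ with $w=\chi Z_2+q\nabla\chi$. Together with (4.4), this gives $|(w_2,\mathcal NZ)|\lesssim\delta^{1/4}$.

*Step 3: the last term.* We have

$$(w_1,w_2)=-(\chi^2\tilde p,\operatorname{div}u)-(\chi\tilde p,m)-(\xi,F)+(u-\nabla\tilde p,\chi^2u).$$

The second and third terms are $O(\delta)$, by the bound on $m$ and (4.6). So is the first, because $I(\chi^2\tilde p)\in Q_h$ and

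$$\|\chi^2\tilde p-I(\chi^2\tilde p)\|_K\lesssim h_K^2\big(r^{-1}\|\nabla\tilde p\|_K+r^{-2}\|\tilde p\|_K\big).$$

By (A3), there is $v_h\in\mathbf Y_h$ with $\|v_h-\chi^2u\|\lesssim\delta$ and $\|\nabla v_h-\chi^2\nabla u\|\lesssim1/r$. Testing (4.2) with $v_h$, we obtain

$$\begin{aligned}(u-\nabla\tilde p,\chi^2u)&=(\tilde p-p,\operatorname{div}v_h)-\ell^2(\nabla u,\nabla v_h)+O(\delta)\\&=(\chi^2(\tilde p-p),\operatorname{div}u)-\ell^2\|\chi\nabla u\|^2+O(\delta).\end{aligned}$$

The first term in the last line is $O(\delta)$, by (A3) for $Q_h$ and (4.4). Inserting these bounds into (4.5) gives $\|w_1-\mathcal NZ\|^2+\ell^2\|\chi\nabla u\|^2\lesssim\delta^{1/4}$. ∎

To iterate this lemma, define for $E\subset\bar\Omega$

$$\Phi_E(r)^2=\sup\Big\{\sum_{x\in X}\operatorname{osc}(u;B(x,r))^2:\ X\subset E\text{ is }r\text{-separated}\Big\}.$$

Balls of radius $r$ around an $r$-separated set have bounded overlap. For fixed $c>0$, a $cr$-separated set is a union of boundedly many $r$-separated sets. Covering $E$ by balls around a maximal separated subset therefore gives

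$$\Phi_{E'}(\varrho)\lesssim\Phi_E(r)\quad\text{if }E'=E,\ \varrho\le r,\quad\text{or if }E'\subset E^{r/4},\ \varrho\le r/2.\tag{4.7}$$

In the same way, with an inverse estimate for the second bound,

$$\Phi_E(r)\lesssim\|u\|_{E^r}+\|H\nabla u\|_{E^r},\qquad\|H\nabla u\|_E\lesssim\Phi_E(3b)\ \text{ if }H\le b\text{ on }E.\tag{4.8}$$

In the rest of this section, $0<\rho\le1+\operatorname{diam}\Omega$, and $\sigma\in(0,1/2)$ is arbitrary but fixed.

**Proposition 4.4.** *Let $t_1$ be admissible for $E$, and let $0<t<t_1$. Suppose that $H\le b$ on $E$ and $G=0$ on $E^\rho$. Then $u=SG$ satisfies*

$$\Phi_E(\varrho)\lesssim(\varrho/\rho)^t\,\Phi_E(\rho)\qquad\text{for }b\le\varrho\le\rho.$$

*The constant depends on $E$ only through (2.2).*

*Proof.* Let $0<\epsilon\le1/(2M_1)$ and $\delta\le\delta_0$, and take $L$ from (G2). Consider a radius $r$ with $Lb\le r\le\min(\rho,1)$. Let $X$ be a maximal $r/(2M_1)$-separated subset of $E$, and let $X'\subset E$ be $\epsilon r$-separated.

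Each ball $B(x',\epsilon r)$ with $x'\in X'$ lies in some $B(x,r/M_1)$ with $x\in X$. Apply Lemma 4.3 at $x$ with radius $r/M_1$, and then (2.2). Summing over the points $x'$ assigned to $x$, we get

$$\sum_{x'}\operatorname{osc}(u;B(x',\epsilon r))^2\lesssim(\epsilon^{2t_1}+\delta^{1/4})\operatorname{osc}(u;B(x,r))^2.$$

Hence $\Phi_E(\epsilon r)\le C_1(\epsilon^{t_1}+\delta^{1/8})\Phi_E(r)$, where $C_1$ is independent of $\epsilon$ and $\delta$. Fix first $\epsilon$ and then $\delta$ so that this factor is at most $\epsilon^t$.

Iterate from $r=\min(\rho,1)$ as long as $r\ge Lb$ and $\epsilon r\ge\varrho$. If $\varrho\le1$, the iteration stops at a radius between $\varrho$ and $C\varrho$, and (4.7) finishes the proof. If $\varrho>1$, (4.7) alone suffices. ∎

**Corollary 4.5.** *If $H\le b$ on a measurable set $E$ and $G=0$ on $E^\rho$, then $u=SG$ satisfies*

$$\|H\nabla u\|_E\lesssim(b/\rho)^\sigma\big(\|u\|_{E^\rho}+\|H\nabla u\|_{E^\rho}\big).$$

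*If $3b\le\rho$, the bracket may be replaced by $\Phi_E(\rho)$. The constants do not depend on $E$.*

*Proof.* For $\rho<3b$ the claim is trivial. Otherwise combine (4.8), Proposition 4.4 and Lemma 2.2(a). ∎

By duality, the same gain is available at the location of the source.

**Lemma 4.6.** *Let $E,O\subset\Omega$ be disjoint and measurable. Suppose that $\|H\nabla SG'\|_E\le\eta\|G'\|$ for all sources $G'$ vanishing outside $O$. If $G=(0,G_1)$ vanishes outside $E$, then*

$$\|SG\|_O+\|H\nabla SG\|_O\lesssim\eta\|G\|.$$

*If moreover $H\le a$ on $E'\subset\Omega$ and $(E')^\rho\cap\Omega\subset O$, then $\|H\nabla SG\|_{E'}\lesssim\eta\,(a/\rho)^\sigma\|G\|$.*

*Proof.* Let $G'=(SG,H\nabla SG)1_O$. By (4.3), $\|G'\|^2=\langle G,SG'\rangle\le\eta\|G\|\,\|G'\|$. This is the first claim. The second follows from Corollary 4.5. ∎

### 4.3. Upper bounds.

**Theorem 4.7.** *Let (A1)-(A3) hold, and let $0\le\ell\le\sqrt T$ and $\varepsilon>0$.*

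*(1) If $H_\ell$ has growth exponent $\theta<2/3$, then $\kappa(\ell)\lesssim1$.*

*(2) On meshes of the form (1.4), $\kappa(\ell)\lesssim1+h^{3/2-\varepsilon}(h_*+\ell)^{-1/2}$.*

*(3) On meshes of the form (1.4), let $0<\lambda\le\lambda(\Sigma)$ and $\theta_c=(1+2\lambda)/3$. Then $\kappa(\ell)\lesssim1$ if $\theta<\theta_c$, and $\kappa(\ell)\lesssim h^{-\varepsilon}h_*^{-3(\theta-\theta_c)/2}$ otherwise.*

*Proof.* Given a partition of $\Omega$ into sets $A_j$, let $m_{ij}$ be the best constant in

$$\|H^2\nabla SG\|_{A_i}\le m_{ij}\|HG\|$$

for sources $G=(0,G_1)$ vanishing outside $A_j$. By Lemma 4.2(b), it suffices to bound the Euclidean operator norm of the matrix $(m_{ij})$. Below, $n_0$ is a large fixed integer, and empty sets $A_j$ are discarded.

(1) Let $A_j=\{2^j\le H<2^{j+1}\}$. By (4.3), $m_{ij}\lesssim2^{i-j}$. The entries with $i-j<n_0$ thus form a bounded matrix, by Young's inequality for sequences.

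Suppose that $\operatorname{dist}(A_i,A_j)\ge2\rho$. Apply Lemma 4.6 with $E=A_j$, $E'=A_i$ and $O=\Omega\setminus E^\rho$. By Corollary 4.5 and (4.3), we may take $\eta\approx(2^j/\rho)^\sigma$. Hence

$$m_{ij}\lesssim2^{i-j}\big(2^{i+j}/\rho^2\big)^\sigma.\tag{4.9}$$

For $i-j\ge n_0$, condition (3.3) allows $\rho\approx2^{j+(i-j)/\theta}$, so that

$$m_{ij}\lesssim2^{(i-j)(1+\sigma-2\sigma/\theta)}.$$

As $\sigma\uparrow1/2$, the number $1+\sigma-2\sigma/\theta$ tends to $3/2-1/\theta$, which is negative. Young's inequality proves (1).

(2) By (1), we may assume $\theta\ge2/3$. Use the same partition, and put $b=h_*+\ell$, so that $H\approx b+h\operatorname{dist}(\cdot,\Sigma)^\theta$. Let $i-j\ge n_0$. Then $2^j\gtrsim b$ and $2^i\lesssim h$. The distance to $\Sigma$ is at most $C(2^j/h)^{1/\theta}$ on $A_j$, and at least $c(2^i/h)^{1/\theta}$ on $A_i$. Taking $\rho\approx(2^i/h)^{1/\theta}$ in (4.9) gives

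$$m_{ij}\lesssim h^{2\sigma/\theta}\,2^{i(1+\sigma-2\sigma/\theta)}\,2^{j(\sigma-1)}.$$

Now $1+\sigma-2\sigma/\theta>0$, so the sum of all these entries is at most $Ch^{1+\sigma}b^{\sigma-1}$. Since $b\ge h^{1/(1-\theta)}$, a value of $\sigma$ close to $1/2$ gives (2).

(3) By (4.1), we may assume $\ell=0$. For $j\ge0$ put

$$r_j=2^jh_*,\qquad\delta_j=2^{-j(1-\theta)},\qquad A_j=\{x\in\Omega:r_j\le h_*+\operatorname{dist}(x,\Sigma)<2r_j\}.$$

Then $H\approx\delta_jr_j$ on $A_j$, and (4.3) gives $m_{ij}\lesssim2^{\theta(i-j)}$. Again only the entries with $i-j\ge n_0$ remain.

Let $O=\{x\in\Omega:h_*+\operatorname{dist}(x,\Sigma)\ge r_i/2\}$, and let $G'$ vanish outside $O$. Then $G'=0$ on $\Sigma^{r_i/4}$. Fix $0<t<\lambda$ and a large constant $C_2$, and take $n_0$ large in terms of $C_2$. Corollary 4.5, (4.7) and Proposition 4.4, applied in turn to $u=SG'$, give

$$\|H\nabla u\|_{A_j}\lesssim\delta_j^\sigma\Phi_{A_j}(C_2r_j)\lesssim\delta_j^\sigma\Phi_\Sigma(4C_2r_j)\lesssim\delta_j^\sigma(r_j/r_i)^t\|G'\|.$$

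Lemma 4.6 with $E'=A_i$ and $\rho=r_i/2$ now yields

$$m_{ij}\lesssim2^{(i-j)(\theta-t)}\delta_i^\sigma\delta_j^\sigma\le2^{(i-j)(\theta-t-\sigma(1-\theta))}.$$

As $t\uparrow\lambda$ and $\sigma\uparrow1/2$, the number $\theta-t-\sigma(1-\theta)$ decreases to $\frac32(\theta-\theta_c)$. Since $2^{i-j}\lesssim1/h_*$, Young's inequality gives both claims. ∎

## 5. Instability of the discrete projection.

In this section $\max_Kh_K\approx h$, and no growth condition is assumed unless stated. A *boundary ball* is an open ball centered on $\Gamma$ whose intersection with $\Omega$ is a half ball. Constants may depend on the fixed balls and on the fixed field $\gamma$ below.

### 5.1. The flow generated by coarse wall elements.

**Lemma 5.1.** *Let $B_0$ be a boundary ball such that $h_K\approx h$ for all elements meeting $B_0$, and let $\ell\le h^2$. Suppose that $\gamma\in\mathbf H^1(\Omega)$ vanishes on $B_0\cap\Omega$, while $\mathbb P\gamma$ does not vanish identically there. For small $h$ there is $v\in\mathbf V$, supported in $B_0$, with $\|\nabla v\|\lesssim1$, such that $u=P_\ell v$ has the following properties.*

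*(a) $(u,\gamma)\gtrsim h^{3/2}$.*

*(b) $|(u,\gamma')|\lesssim h^{3/2}\|\gamma'\|_{\mathbf H^1(\Omega)}$ for all $\gamma'\in\mathbf H^1(\Omega)$ vanishing on $B_0\cap\Omega$.*

*(c) $u=SG$ for a source $G=(0,G_1)$ supported in $B_0$, and $\|u\|+\|G\|\lesssim h$.*

*Proof.* *Step 1: a global error estimate.* For $\gamma'\in\mathbf H^1(\Omega)$ and $z'=S(\gamma',0)$, we claim that

$$\|z'-\mathbb P\gamma'\|+\ell\|\nabla z'\|\lesssim h^{1/2}\|\gamma'\|_{\mathbf H^1(\Omega)}.\tag{5.1}$$

Let $\|\gamma'\|_{\mathbf H^1(\Omega)}=1$, and write $\gamma'=\mathbb P\gamma'+\nabla q$. By (F3), both terms are bounded in $\mathbf H^s(\Omega)$ for some $s>1/2$. In particular $\|\mathbb P\gamma'\|_{\Gamma^h}\lesssim h^{1/2}$. Mollify a Sobolev extension of $\mathbb P\gamma'$ at scale $h$, and cut it off in $\Gamma^h$. This gives $w\in\mathbf H_0^1(\Omega)$ with

$$\|w-\mathbb P\gamma'\|+h\|\nabla w\|\lesssim h^{1/2}.$$

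We have $\|\operatorname{div}w\|_{H^1(\Omega)^*}\le\|w-\mathbb P\gamma'\|$. By (F4) and (A2), the function $w_h=\Pi(w-\mathfrak B\operatorname{div}w)\in\mathbf U_h$ therefore satisfies the same estimate as $w$. For $v_h\in\mathbf U_h$,

$$(z'-w_h,v_h)_\ell=(\mathbb P\gamma'-w_h,v_h)-\ell^2(\nabla w_h,\nabla v_h)-(q-\mathcal Jq,\operatorname{div}v_h)\lesssim h^{1/2}\|v_h\|_\ell.$$

For the last term we used (3.2) with a mollification of $\nabla q$. This proves (5.1).

*Step 2: vorticity at the wall.* On $B_0\cap\Omega$, the field $\mathbb P\gamma$ is the gradient of a nonconstant harmonic function with zero normal derivative on $\Gamma$. By reflection, this function is harmonic in $B_0$. By uniqueness for the Cauchy problem, its tangential gradient does not vanish identically on $\Gamma\cap B_0$.

We may thus choose orthonormal coordinates $(x',x_d)$, with origin in $\Gamma\cap B_0$, such that near the origin $\Omega=\{x_d>0\}$ and $(\mathbb P\gamma)_1\ge c_1>0$. Fix a smooth function $\zeta(x')\ge0$ with integral one and small support around the origin. For a constant $L$, put

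$$\psi=\zeta(x')\Big(1-\frac{x_d}{Lh}\Big)_+\quad\text{on }B_0\cap\Omega,$$

and $\psi=0$ elsewhere. Let $z=S(\gamma,0)$ and $\varpi=\partial_dz_1-\partial_1z_d$. Since $z=0$ on $\Gamma$, integration by parts and (5.1) give

$$(\varpi,\psi)=-(z_1,\partial_d\psi)+(z_d,\partial_1\psi)\ge c_1-CL^{-1/2}-CLh.$$

Fix $L$ large, and let $h$ be small. Then $(\varpi,\psi)\ge c_1/2$, while $\|\psi\|\lesssim h^{1/2}$. Thus $\|\varpi\|_A\gtrsim h^{-1/2}$, where $A\subset B_0$ is the union of the elements meeting $\operatorname{supp}\psi$.

*Step 3: construction of $v$.* Let $\beta_K\in C_c^\infty(\operatorname{int}K)$ be affine copies of a fixed nonnegative bump function. Set

$$\beta=\frac{h^2}{\|\varpi\|_A}\sum_{K\subset A}\beta_K\varpi,\qquad v=-(\partial_d\beta)e_1+(\partial_1\beta)e_d\in\mathbf V.$$

Since $\varpi$ is piecewise polynomial, $\|\nabla^j\beta\|\lesssim h^{2-j}$ for $j=0,1,2$, and

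$$(z,v)=(\varpi,\beta)\gtrsim h^2\|\varpi\|_A\gtrsim h^{3/2}.$$

Now $(u,\gamma)=(z,v)_\ell$, and $\ell^2|(\nabla z,\nabla v)|\lesssim\ell h^{1/2}\le h^{5/2}$. This proves (a).

If $\gamma'$ vanishes on $B_0\cap\Omega$, then $(\mathbb P\gamma',v)=(\gamma',v)=0$. Hence $(u,\gamma')=(z'-\mathbb P\gamma',v)+\ell^2(\nabla z',\nabla v)$, and (5.1) gives (b).

Finally, $(v,w)_\ell=(\beta,\partial_dw_1-\partial_1w_d)+\ell^2(\nabla v,\nabla w)$ for $w\in\mathbf H^1_0(\Omega)$. Together with (4.3), this gives (c). ∎

### 5.2. Refinement towards a wall.

**Theorem 5.2.** *Let (A1)-(A3) hold, and let $B_0,B_1$ be boundary balls with disjoint closures. Suppose that $h_K\approx h$ for the elements meeting $B_0$, and $h_K\le b$ for those meeting $\Gamma\cap B_1$. Then, for small $h$ and all $\ell\in[0,\sqrt T]$,*

$$\kappa_{\mathbf V}(\ell)\gtrsim h^{3/2}(b+\ell)^{-1/2}.$$

*Proof.* Fix a smooth field $\gamma$ with $\int\gamma\ne0$, supported in a closed ball $B'\subset B_1\cap\Omega$. Write $\gamma=\mathbb P\gamma+\nabla q$. The function $q$ is harmonic in the connected set $\Omega\setminus B'$. If $\mathbb P\gamma$ vanished on $B_0\cap\Omega$, then $q$ would be constant outside $B'$, and so $\int\nabla q=0$. Since also $\int\mathbb P\gamma=0$, this is impossible. Thus $\gamma$ satisfies the hypotheses of Lemma 5.1.

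Put $b'=b+\ell$. If the theorem fails, there is a sequence of discretizations with $h\to0$ and

$$\kappa_{\mathbf V}(\ell)\sqrt{b'}=o(h^{3/2}).$$

In particular $\ell\le b'=o(h^3)$. Take $v$ and $u$ from Lemma 5.1, so that

$$\sqrt{b'}\,\|\nabla u\|+h\|u\|=o(h^{3/2}).\tag{5.2}$$

By part (b) of that lemma, a subsequence of $h^{-3/2}u$ converges weakly in $\mathbf H^{-1}(B_1)$ to some $U$. The limit vanishes on $B_1\setminus\bar\Omega$, and $\langle U,\gamma\rangle>0$ by part (a). We show that $U$ has zero divergence and curl in the whole ball $B_1$.

Let $\psi\in C_c^\infty(B_1)$. Then $(u,\nabla\psi)=(u,\nabla(\psi-I\psi))=O(h\|u\|)$, so $\operatorname{div}U=0$.

For the curl, use coordinates in which $B_1\cap\Omega=B_1\cap\{x_d>0\}$. Fix $i<j$, and write $R\psi=(\partial_j\psi)e_i-(\partial_i\psi)e_j$. Let $\eta$ be a smooth function that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Split $\psi=\psi_0+\psi_1$, with $\psi_0=\psi\,\eta(x_d/b')$. Integration by parts in $\Omega$ gives

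$$|(u,R\psi_0)|\lesssim\sqrt{b'}\,\|\nabla u\|.$$

The field $w=R\psi_1$ belongs to $\mathbf V$. Its gradient is $O(b'^{-2})$ in the strip $\operatorname{supp}\psi\cap\{0<x_d<2b'\}$, and $O(1)$ elsewhere. Since $\Pi w\in\mathbf U_h$ and $v$ have disjoint supports, $(u,\Pi w)_\ell=0$. Hence

$$(u,w)=(u,w-\Pi w)-\ell^2(\nabla u,\nabla\Pi w).$$

By (3.1), the elements $K$ for which $\omega_K$ meets the strip have diameter $O(b')$. They lie in $B_1\cap\{x_d<Cb'\}$, where the $L^2$ norm of $u$ is at most $Cb'\|\nabla u\|$ by Friedrichs' inequality. Assumption (A2) now gives

$$|(u,w)|\lesssim h\|u\|+(b'^2+\ell^2)\,b'^{-3/2}\|\nabla u\|.$$

By (5.2), $\langle U,R\psi\rangle=0$.

It follows that $U$ is harmonic in $B_1$. It vanishes on an open subset, so $U=0$. This contradicts $\langle U,\gamma\rangle>0$. ∎

### 5.3. Refinement towards a re-entrant corner.

**Theorem 5.3.** *Let (A1)-(A3) hold, let $\Omega$ be a polygon with largest angle $\omega>\pi$, and put $\lambda=\pi/\omega$. On meshes that are $\theta$-graded towards the vertex set, for every $\varepsilon\in(0,1)$ and small $h$,*

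$$\kappa_{\mathbf V}(0)\gtrsim h^{3/2+\varepsilon}\,h_*^{\lambda-1}.$$

*Proof.* Use polar coordinates $(r,\vartheta)$ at the corner of angle $\omega$. Fix a boundary ball $B_0$ at positive distance from the vertices. Choose $r_0$ so small that $B(0,4r_0)$ has positive distance from $B_0$ and meets $\Omega$ in the sector $0<\vartheta<\omega$.

We test with the dual singular function and its conjugate,

$$\varphi=r^{-\lambda}\cos\lambda\vartheta,\qquad\psi=r^{-\lambda}\sin\lambda\vartheta.$$

With $R\psi=(\partial_2\psi,-\partial_1\psi)$, the Cauchy-Riemann equations read $\nabla\varphi+R\psi=0$. For $\varrho\le r_0$, let $\chi_\varrho=\eta(r/\varrho)$, with $\eta$ as in the previous proof, and define

$$\gamma_\varrho=\nabla(\chi_\varrho\varphi)+R(\chi_\varrho\psi).$$

This field is smooth on $\bar\Omega$, is supported in $\varrho\le r\le2\varrho$, and satisfies $\|\gamma_\varrho\|\lesssim\varrho^{-\lambda}$.

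Write $\gamma=\gamma_{r_0}=\mathbb P\gamma+\nabla q$. The function $\chi_{r_0}\varphi-q$ has gradient $\mathbb P\gamma-R(\chi_{r_0}\psi)$, so it is harmonic in $\Omega$. If $\mathbb P\gamma$ vanished on $B_0\cap\Omega$, this function would be constant. That is impossible, since $\chi_{r_0}\varphi\notin H^1(\Omega)$. We may therefore take $v$ and $u$ from Lemma 5.1, with $\ell=0$.

Fix $0<\sigma<1/2$ and $0<t<\lambda$. Apply Corollary 4.5 and Lemma 4.6 with $E=B_0\cap\Omega$ and $O=B(0,4r_0)\cap\Omega$. By Lemma 5.1(c), $\|u\|_O+\|H\nabla u\|_O\lesssim h^{1+\sigma}$. Next apply Proposition 4.4 with $E=\{0\}$, using Lemma 2.2(c). Since $u$ vanishes on a fixed fraction of each of the balls involved,

$$\|u\|_{B(0,\varrho)}\lesssim\varrho^th^{1+\sigma}\qquad\text{for }Ch_*\le\varrho\le4r_0.\tag{5.3}$$

Choose $\varrho_1=2^{-n}r_0\approx h_*h^{-\varepsilon}$. Let $\varrho=2^{-j}r_0$ with $1\le j\le n$, and put $\delta=(h_*/\varrho)^{1-\theta}\lesssim h^{\varepsilon(1-\theta)}$. The elements near $\{\varrho\le r\le4\varrho\}$ have diameter $O(\delta\varrho)$. Write

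$$\gamma_{2\varrho}-\gamma_\varrho=\nabla\varphi_\varrho+R\psi_\varrho,\qquad(\varphi_\varrho,\psi_\varrho)=(\chi_{2\varrho}-\chi_\varrho)(\varphi,\psi).$$

For the gradient part, $(u,\nabla I\varphi_\varrho)=0$ and $\|\nabla(\varphi_\varrho-I\varphi_\varrho)\|\lesssim\delta\varrho^{-\lambda}$. For the other part, put

$$\tilde\psi=\psi_\varrho\,\big(1-\eta(\vartheta/\delta)\big)\big(1-\eta((\omega-\vartheta)/\delta)\big).$$

Then $R\tilde\psi\in\mathbf V$. Because $\psi$ vanishes on both sides of the sector,

$$\|\nabla(\psi_\varrho-\tilde\psi)\|+\delta\varrho\,\|\nabla^2\tilde\psi\|\lesssim\delta^{1/2}\varrho^{-\lambda}.$$

Thus $w_h=\Pi R\tilde\psi\in\mathbf U_h$ satisfies $\|R\psi_\varrho-w_h\|\lesssim\delta^{1/2}\varrho^{-\lambda}$. All these functions are supported in $B(0,5\varrho)$, so $(u,w_h)=(v,w_h)=0$. By (5.3),

$$|(u,\gamma_{2\varrho}-\gamma_\varrho)|\lesssim\delta^{1/2}\varrho^{t-\lambda}h^{1+\sigma}.$$

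Summing over $j$ gives

$$|(u,\gamma-\gamma_{\varrho_1})|\lesssim h^{\varepsilon(1-\theta)/2}\,h_*^{t-\lambda}\,h^{1+\sigma}.$$

For $t$ close to $\lambda$ and $\sigma$ close to $1/2$, this is $o(h^{3/2})$. Lemma 5.1(a) and Friedrichs' inequality in the sector now give

$$h^{3/2}\lesssim(u,\gamma_{\varrho_1})\lesssim\varrho_1^{1-\lambda}\|\nabla u\|\lesssim\varrho_1^{1-\lambda}\kappa_{\mathbf V}(0).$$

Since $\varrho_1^{1-\lambda}\lesssim h_*^{1-\lambda}h^{-\varepsilon}$, the theorem follows. ∎

## 6. Symmetric error estimates.

### 6.1. The state equation.

We first recall the stability of the dG scheme (see [7, 26]). For $\xi\in\mathcal U_h$,

$$|\mathcal B(\xi,v)|\le m\|\nabla v\|_{\Omega_T}\quad\forall\,v\in\mathcal U_h\qquad\Longrightarrow\qquad|||\xi|||\lesssim m.\tag{6.1}$$

Indeed, testing with $\xi1_{(0,t^n]}$ bounds $\|\xi^n\|$ and $\|\nabla\xi\|_{\Omega_T}$. Testing with $(t-t^{n-1})\xi_t$ on a single interval then gives $\int_{t^{n-1}}^{t^n}(t-t^{n-1})\|\xi_t\|^2dt\lesssim m^2$. By equivalence of norms for polynomials, this bounds $\|\xi-\xi^n\|$ on that interval. The same statement holds with time reversed.

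**Proposition 6.1.** *Suppose that $H_{\sqrt\tau}$ has some growth exponent $\theta<1$. For every $g\in\mathbf L^2(\Omega_T)$, $v_h\in\mathcal Y_h$ and $q_h\in\mathcal Q_h$,*

$$|||y(g)-y_h(g)|||\lesssim\kappa(\sqrt\tau)\,|||y(g)-v_h|||+\|p_\tau-q_h\|_{\Omega_T}.$$

*Proof.* Write $y=y(g)$, $e=y-v_h$ and $P=P_{\sqrt\tau}$, and assume $|||e|||<\infty$. Let $\pi_\tau$ be the dG projection in time. On each interval it preserves the right endpoint value and the moments of degree at most $k-1$. Then $\mathcal D(y-\pi_\tau y,v)=0$ for $v\in\mathcal U_h$, and scaling gives $|||\pi_\tau e|||\lesssim|||e|||$. In particular $|||y-\pi_\tau y|||\lesssim|||e|||$.

The function $\pi_\tau y$ takes values in $\mathbf V$, and $\pi_\tau y-v_h=\pi_\tau e$. Apply Lemma 4.2(a) at each time. Since $\sqrt\tau\|\nabla\pi_\tau e(t)\|\lesssim\|\nabla\pi_\tau e\|_{\Omega_T}$, the function $\eta=\pi_\tau y-P\pi_\tau y$ satisfies

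$$|||\eta|||\lesssim\kappa(\sqrt\tau)\,|||e|||.$$

By (3.4) and (3.5), the difference $\xi=y_h(g)-P\pi_\tau y\in\mathcal U_h$ solves

$$\mathcal B(\xi,v)=\mathcal D(\eta,v)+\int_0^T\Big(\nu(\nabla(y-P\pi_\tau y),\nabla v)-(p_\tau-q_h,\operatorname{div}v)\Big)dt\qquad\forall\,v\in\mathcal U_h.$$

The definition of $P$ gives $\mathcal D(\eta,v)=-\tau\mathcal D(\nabla\eta,\nabla v)$. Since $\tau\le\tau_n$ for all $n$, inverse estimates in time bound this by $C\|\nabla\eta\|_{\Omega_T}\|\nabla v\|_{\Omega_T}$. The claim follows from (6.1) and the triangle inequality. ∎

### 6.2. The optimality system.

**Theorem 6.2.** *Let (A1)-(A3) hold.*

*(a) If $H_{\sqrt\tau}$ has some growth exponent $\theta<1$, then $\mathcal C\lesssim\kappa(\sqrt\tau)$.*

*(b) If the time partition is quasi-uniform, then $\kappa_{\mathbf V}(\sqrt\tau)\lesssim\mathcal C$. More precisely, there are smooth data with $y_0=0$ and vanishing exact pressures such that*

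$$\mathcal E\lesssim1,\qquad\kappa_{\mathbf V}(\sqrt\tau)\lesssim1+\|\nabla(\bar y-\bar y_h)\|_{\Omega_T}.$$

*Proof.* (a) Let $w_h=y_h(\bar g)$, and let $z_h$ solve the discrete adjoint equation with force $\bar y-y_d$. Proposition 6.1 and its time reversal give

$$|||\bar y-w_h|||+|||\bar\mu-z_h|||_*\lesssim\kappa(\sqrt\tau)\,\mathcal E.$$

The projection formulas in (2.1) and (3.6) imply

$$\alpha\|\bar g-\bar g_h\|^2_{\Omega_T}\le\int_0^T(\bar\mu-\bar\mu_h,\bar g_h-\bar g)\,dt=\int_0^T\Big((\bar\mu-z_h,\bar g_h-\bar g)+(\bar y-\bar y_h,\bar y_h-w_h)\Big)dt.$$

The last product is at most $\frac14\|\bar y-w_h\|^2$. Hence $\|\bar g-\bar g_h\|_{\Omega_T}\lesssim\kappa(\sqrt\tau)\mathcal E$. Now apply (6.1) to $\bar y_h-w_h$, and its time reversal to $\bar\mu_h-z_h$.

(b) Write $P=P_{\sqrt\tau}$. By density, there is $v\in\mathbf V\cap C_c^\infty(\Omega)^d$ with $\|\nabla v\|=1$ and $1+\|\nabla Pv\|\ge\frac12\kappa_{\mathbf V}(\sqrt\tau)$. Choose a smooth function $0\le\varphi(t)\le1$ that equals $0$ at the even nodes and $1$ at the odd nodes. With $g_0=\operatorname{Proj}_{[g_a,g_b]}(0)$, set

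$$y_0=0,\qquad y_d=\varphi v,\qquad f=\varphi'v-\nu\varphi\Delta v-g_0.$$

Then $\bar y=\varphi v$, $\bar\mu=0$, $\bar g=g_0$, and both pressures vanish. The choice $v_h=0$ shows that $\mathcal E\lesssim1$. We may take $\varphi$ not to be a piecewise polynomial. Then $\mathcal E>0$, and (3.7) shows that $\mathcal C\ge1$.

Let $m=1+\|\nabla(\bar y-\bar y_h)\|_{\Omega_T}$, so that $m\lesssim\mathcal C$. Since $y_d=\bar y$, (3.6) and (6.1) give $\|\bar g_h-g_0\|_{\Omega_T}\lesssim m$. Therefore $e=\bar y-y_h(g_0)$ satisfies $\|\nabla e\|_{\Omega_T}\lesssim m$.

Let $s_n$ be the supremum of $\|\nabla e\|$ over $(t^{n-1},t^n]$, and let $s_0=0$. The function $y_h(g_0)$ is piecewise polynomial, and $\|\nabla\bar y\|\le1$. Hence $\sum_n\tau_ns_n^2\lesssim m^2$. By quasi-uniformity, there is an index $n\ge1$ with $s_{n-1}+s_n\lesssim m$.

For this $n$ we have $e^n-e^{n-1}=\pm(v-u)$ with $u\in\mathbf U_h$, and $\|\nabla(v-u)\|\lesssim m$. Test (3.4) and (3.5) with $w1_{(t^{n-1},t^n]}$, where $w\in\mathbf U_h$. This gives

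$$(e^n-e^{n-1},w)=-\nu\int_{t^{n-1}}^{t^n}(\nabla e,\nabla w)\,dt.$$

Consequently $|(v-u,w)_{\sqrt\tau}|\lesssim\tau m\|\nabla w\|$. For $w=Pv-u$, the left hand side is at least $\tau\|\nabla w\|^2$. Thus $\|\nabla w\|\lesssim m$, and $\|\nabla Pv\|\lesssim m$. ∎

### 6.3. The critical exponents.

**Theorem 6.3.** *Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. Let the meshes be shape regular, and let (A1)-(A3) hold. Fix the degree $k\ge0$ and $\varepsilon>0$. The constant $\mathcal C$ in (3.7) has the following properties.*

*(1) If $H_0$, or just $H_{\sqrt\tau}$, has growth exponent $\theta<2/3$, then $\mathcal C\lesssim1$.*

*(2) If the meshes are $\theta$-graded towards $\Sigma$, where $0<\theta<1$, then*

$$\mathcal C\lesssim1+h^{3/2-\varepsilon}(h_*+\sqrt\tau)^{-1/2}.$$

*In particular, $\mathcal C\lesssim1$ if $\tau\ge h^s$ for a fixed $s<6$. Moreover, $\mathcal C\lesssim1$ for all time partitions if $\theta<(1+2\lambda(\Sigma))/3$.*

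*(3) In the setting of (2), let $\Sigma$ contain a nonempty relatively open subset of $\Gamma$, but not all of $\Gamma$. For quasi-uniform time partitions and small $h$,*

$$\mathcal C\gtrsim h^{3/2}(h_*+\sqrt\tau)^{-1/2}.$$

*In particular, $\mathcal C\to\infty$ as $h\to0$ if $\theta>2/3$ and $\tau=o(h^6)$.*

*(4) Let $\Omega$ be a polygon with largest angle $\omega>\pi$, and let the meshes be $\theta$-graded towards its vertices. Put $\theta_\omega=\frac13+\frac{2\pi}{3\omega}$. If $\theta<\theta_\omega$, then $\mathcal C\lesssim1$ for all time partitions. If $\theta>\theta_\omega$, then for quasi-uniform time partitions with $\tau\lesssim h_*^2$ and small $h$,*

$$h^{\varepsilon}\,h_*^{-3(\theta-\theta_\omega)/2}\lesssim\mathcal C\lesssim h^{-\varepsilon}\,h_*^{-3(\theta-\theta_\omega)/2}.$$

*Proof.* All upper bounds follow from Theorem 6.2(a), Theorem 4.7 and Lemma 2.2(c).

For (3), choose a boundary ball $B_0$ at positive distance from $\Sigma$, and a small boundary ball $B_1$ with $\Gamma\cap B_1\subset\Sigma$. Theorem 5.2 applies with $b\approx h_*$, and Theorem 6.2(b) gives the claim. Note that $h_*=o(h^3)$ exactly when $\theta>2/3$.

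For the lower bound in (4), combine Theorem 5.3, the second estimate in (4.1), and Theorem 6.2(b). The exponent follows from $h^{3/2}h_*^{\pi/\omega-1}=h_*^{-3(\theta-\theta_\omega)/2}$. ∎

**Remark 6.4.** By Lemma 2.2(b), every $\theta<1$ is allowed for grading towards a compact subset of $\Omega$, the vertices of a convex polygon, or the edges of a convex polyhedron. If $\tau\gtrsim\max_Kh_K^2$, then $H_{\sqrt\tau}\approx\sqrt\tau$, so part (1) applies to every shape regular mesh.

**Remark 6.5.** The unstable range contains standard meshes. For velocities of degree $m$, the usual grading rule at a re-entrant corner is $\theta>1-\lambda_S/m$, where $\lambda_S$ is the leading Stokes singular exponent [16]. On the L-shaped domain, $\lambda_S\approx0.544$ and $\theta_\omega=7/9$. For $m=2$ there is a window of gradings that obey the rule and are stable. For $m\ge3$, every grading that obeys the rule makes the discrete Leray projection unstable in $\mathbf H^1$. For $\omega=7\pi/4$ we have $\lambda_S\approx0.505$ and $\theta_\omega=5/7$, and this already happens for the lowest order Taylor-Hood element.

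**Remark 6.6.** At $\theta=2/3$ and $\theta=\theta_\omega$, our arguments give only $\mathcal C\lesssim h^{-\varepsilon}$ for the corresponding meshes (1.4). We do not know whether $\mathcal C$ is bounded in these cases.
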